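# Maximal exponential models and Sobolev maps with prescribed Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal exponential model of the uniform density on the cube $(0,1)^d$, $d\ge2$, is characterized through transformations of the sample space. If a positive density satisfies $q\in L^p$ and $1/q\in L^r$, with $p>1$ and $r>0$, then $\det D\varphi=q$ has an almost everywhere invertible solution which fixes the boundary, belongs to $W^{1,s}$ for every $s<p$, and has a Sobolev inverse. No exponent larger than $p$ is possible in general. The solution is a strong limit of bi-Lipschitz homeomorphisms, and is itself a homeomorphism when $p(1+r)/(p+r)>d$. For each $d<s<\infty$, the model turns out to be exactly the orbit of the uniform density under the group generated by the bi-$W^{1,s}$ homeomorphisms fixing the boundary.

## 1. Introduction

Nonparametric Information Geometry has two classical descriptions of a space of densities. Pistone and Sempi [16] move a density by exponential tilting, and obtain a Banach manifold whose components are the maximal exponential models. Following Cena and Pistone [5], Santacroce, Siri and Trivellato [18] showed that two densities lie in the same component exactly when their exponential Orlicz spaces coincide, or equivalently when both likelihood ratios have a moment of order larger than one. In the second description one moves the sample points. By the theorem of Moser [15], the smooth positive densities on a closed connected manifold form a single orbit of the diffeomorphism group; see Khesin, Misiołek and Modin [12] for the resulting geometry.

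Here we ask whether a maximal exponential model has a description of the second kind. On the unit interval, the moment condition of [18] says precisely that the distribution function and the quantile function belong to $W^{1,s}$ for some $s>1$. In higher dimension one is led to the problem

$$\det D\varphi=q\ \text{ in }\Omega,\qquad \varphi=\mathrm{id}\ \text{ on }\partial\Omega, \tag{1}$$

for a measurable density which need not be bounded above or away from zero.

Problem (1) was solved for Hölder data by Dacorogna and Moser [6], and for Sobolev data by Ye [19]. For data bounded above and below, Rivière and Ye [17] found Hölder solutions, while Burago and Kleiner [4] and McMullen [14] showed that bi-Lipschitz solutions may not exist. For such data, and without the boundary condition, optimal transport gives local $W^{1,1+\varepsilon}$ regularity (De Philippis, Figalli and Savin [7]).

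For $L^p$ data, Fischer and Kneuss [9] record as open the existence of a weak solution in any space $W^{1,s}$, $s\ge1$, and solve the inequality $\det D\varphi\ge q$ in the plane. Koumatos, Rindler and Wiedemann [13] obtain pointwise solutions below the exponent $d$, which need not transport the measure. Guerra, Koch and Lindberg [11] prove that generic data admit no solution in $W^{1,dp}$. Obstructions for data of variable sign are given in [20].

We solve (1) on the cube for every density in the maximal exponential model of the uniform law, with the optimal Sobolev exponent up to the endpoint (Theorem 4.1 and Counterexample 4.3). This answers the question in [9] on the cube, for every $p>1$, whenever $q$ has some negative moment. It also adds two statements to the list of equivalences in [18] (Theorem 4.2). The main difficulty is that a density in the model has only polynomial tails. A change of volume by a factor $K$ must therefore be realized essentially in one direction, with an additional distortion smaller than any power of $K$. We obtain a power of $\log K$.

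Several ingredients have earlier origins. Composition of maps in nested dyadic cubes is used in [14, 17], and iterated stretching of level sets in [9]. Our oscillating shears are in the spirit of Nash's corrugations, and the estimate in the Appendix is related to the velocity averaging of Golse, Lions, Perthame and Sentis [10].

Section 2 collects notation and known facts. Section 3 constructs approximate solutions. The main results are stated in Section 4.1, and their proofs are completed in Sections 4.2 and 4.3.

## 2. Preliminaries on exponential models and Sobolev maps

Let $d\ge2$, $\Omega=(0,1)^d$, and let $\mu$ be Lebesgue measure, also written $|\cdot|$. We denote by $\mathcal P$ the a.e. positive probability densities on $\Omega$, and put $L^{\infty-}=\bigcap_{s<\infty}L^s$ and $J\psi=\det D\psi$. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d$.

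Densities $q_0,q_1$ are *connected by an open exponential arc* if $q_0^{1-t}q_1^t$ is integrable for all $t$ in a neighborhood of $[0,1]$. This is an equivalence relation [5]. We write $\mathcal E(1)$ for the maximal exponential model at the uniform density, and $L^{\exp}(q)$ for the Orlicz space of $\cosh-1$ with respect to $q\mu$.

**Theorem 2.1** ([18], Theorem 4.7). *For $q\in\mathcal P$, each of the following is equivalent to $q\in\mathcal E(1)$: the density $q$ is connected to $1$ by an open exponential arc; $L^{\exp}(q)=L^{\exp}(1)$; $\int(q^{1+\varepsilon}+q^{-\varepsilon})<\infty$ for some $\varepsilon>0$.*

For a matrix $A$ with singular values $\sigma_i$, set

$$[A]=\prod_{i=1}^d\max(1,\sigma_i)=\max_{0\le k\le d}\|\wedge^kA\|.$$

This quantity bounds every minor of $A$. Moreover, $[AA']\le[A][A']$ and $[A^{-1}]=[A]/|\det A|$.

Let $\mathcal L$ be the group of bi-Lipschitz homeomorphisms of $\mathbb R^d$ equal to the identity outside $\Omega$.

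**Definition 2.2.** Let $s>1$. A map $\varphi$ is an *$s$-deformation* if there are $\varphi_k\in\mathcal L$ and a map $\xi$ such that $\varphi_k\to\varphi$ and $\varphi_k^{-1}\to\xi$ in $W^{1,s}(\Omega)$, and all minors of $D\varphi_k$ and $D(\varphi_k^{-1})$ converge in $L^s(\Omega)$.

Passing to the limit in the change of variables formula gives, for continuous $F$,

$$\int_\Omega F(x,\varphi(x))J\varphi(x)\,dx=\int_\Omega F(\xi(y),y)\,dy, \tag{2}$$

and the same identity with $\varphi$ and $\xi$ exchanged. Thus $\xi=\varphi^{-1}$ a.e., and $\varphi$ carries $(J\varphi)\mu$ to $\mu$. Also $\varphi-\mathrm{id}\in W_0^{1,s}$, and the distributional Jacobian equals $J\varphi$.

We use two standard tools. The first is Lipschitz truncation [1, 8]; here $M$ is the Hardy–Littlewood maximal operator.

**Lemma 2.3.** *Let $D$ be bounded, open and convex, $w\in W_0^{1,2}(D)$ and $\lambda>0$. There is a $C\lambda$-Lipschitz function $w_\lambda$, vanishing outside $D$, which equals $w$ a.e. on $\{M|\nabla w|\le\lambda\}$. Consequently, $\|\nabla w-\nabla w_\lambda\|_1\le C\|\nabla w\|_2^2/\lambda$.*

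The second is the Bogovskii operator [2]; for the endpoint estimate see [3].

**Lemma 2.4.** *There is a bounded linear map $\mathcal B$ from the mean-zero functions in $L^2(\Omega)$ to $W_0^{1,2}(\Omega;\mathbb R^d)$ with $\operatorname{div}\mathcal Bf=f$ and $\|\nabla\mathcal Bf\|_s\le Cs\|f\|_\infty$ for $2\le s<\infty$.*

## 3. Approximate transport of densities

### 3.1. Transversal averaging

Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and let $\operatorname{Lip}_y$ denote the Lipschitz constant in $y$, uniformly in $t$. The map $Y(y)=y/(1-|y|^2)$ is a diffeomorphism from the unit ball $B\subset\mathbb R^{d-1}$ onto $\mathbb R^{d-1}$. Put $T_zy=Y^{-1}(Y(y)+z)$ on $B$, and $T_zy=y$ outside $B$. This is the time-one flow of the Lipschitz vector field

$$(1-|y|^2)_+\Big(z-\frac{2(y\cdot z)y}{1+|y|^2}\Big).$$

Hence $\operatorname{Lip}(T_z-\mathrm{id})\le e^{C|z|}-1$ and $|T_zy-T_{z'}y|\le C|z-z'|$.

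With $\Gamma$ a standard Gaussian vector and $0<\alpha\le1$, define $A_\alpha f(y)=\mathbb E f(T_{\alpha\Gamma}y)$. If $f$ is $L$-Lipschitz, then

$$\operatorname{Lip}A_\alpha f\le(1+C\alpha)L,\qquad |A_\alpha f-f|\le C\alpha L,\qquad \operatorname{Lip}(A_\alpha f-A_{\alpha'}f)\le CL\Big|\log\frac{\alpha}{\alpha'}\Big|. \tag{3}$$

The last bound follows by differentiating the Gaussian density in $\alpha$. If instead $f$ is integrable and supported in $\frac12B$, differentiation of the kernel, together with $|DY|\le C(1+|Y|)^2$, gives

$$\operatorname{Lip}A_\alpha f\le C\alpha^{-d}\|f\|_1. \tag{4}$$

On functions of $(y,t)$, the operator $A_\alpha$ acts in $y$.

In this section $N$ is sufficiently large, depending on $d$, and $\theta=N^{-20}$. The next lemma is proved in the Appendix. The essential feature is that the interval may be exponentially long.

**Lemma 3.1.** *Let $\theta^{d+3}\le\alpha\le\theta$, and let $I$ be an interval with $1\le|I|\le e^{3N}$. Suppose that $0\le f\le2$ on $B\times I$, that $\int_{B\times I}f\le\theta^{-2}$, and that $\int_If(y,t)\,dt\le\theta^{-2}$ for $|y|\ge\frac12$. Then there are a Lipschitz path $z$ vanishing outside $I$ and a Lipschitz function $w$ vanishing outside $B\times I$, with*

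$$|z|\le\theta^{1/2},\qquad |z'|\le N^C,\qquad \operatorname{Lip}_yw\le CN,$$

*such that $S(y,t)=(T_{z(t)}y,t)$ satisfies*

$$\|f\circ S-A_\alpha f-\partial_tw\|_{L^1(B\times I)}\le\theta^{d+4}.$$

### 3.2. Densities with large contrast

Let $\mathbb H=\{t>0\}$.

**Proposition 3.2.** *Let $2\le K\le e^N$ and $1/K\le g\le K$, with $g=1$ outside a bounded measurable set $E\subset\mathbb H$. There is a bi-Lipschitz homeomorphism $\psi$ of $\mathbb R^d$, equal to the identity outside $\mathbb H$, such that:*

*(i) $[D\psi]\le N^C\sup g$ and $\frac14\inf g\le J\psi\le4\sup g$ a.e.;*

*(ii) $|\log(J\psi/g)|\le1/N$ outside a set of measure at most $e^{-N}|E|$;*

*(iii) the set $\{\psi\ne\mathrm{id}\}$ has measure at most $(KN)^C|E|$ and lies within distance $(KN)^C|E|^{1/d}$ of $E$.*

**Proof.** Put $\gamma=\sup g$, $\beta=\gamma^{-1}\inf g\ge K^{-2}$ and $m=\lceil N^2\rceil$. In $m$ rounds we construct a map $S$, a function $G$ and a Lipschitz function $\Phi$. After $i$ rounds they satisfy the following conditions.

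(a) $S$ is a composition of $i$ maps $(y,t)\mapsto(y+v(y,t),t)$ with $\operatorname{Lip}_yv\le C\theta^{1/2}$ and $|\partial_tv|\le N^C$. Moreover, $|\log(\gamma G/(g\circ S))|\le2i\theta$.

(b) $\beta/2\le\partial_t\Phi\le2$ and $\operatorname{Lip}_y\Phi\le CNi$.

(c) The defect $b=\partial_t\Phi-G$ satisfies $\|b\|_1\le(1-c)^i|E|$.

(d) Outside a bounded set $W\subset\mathbb H$, we have $S=\mathrm{id}$, $G=1/\gamma$ and $\Phi=t/\gamma$.

In particular, throughout the construction $\frac34\beta\le G\le\frac32$ and $\operatorname{Lip}_y\Phi\le L:=N^4$. We start with $S=\mathrm{id}$, $G=g/\gamma$, $\Phi=t/\gamma$ and $W=E$. Steps 1–3 describe one round.

*Step 1: choice of cylinders.* Let $\Lambda=\theta^{-3}$ and $\lambda=\theta^{d+4}$. Wherever $|b|\le\lambda\partial_t\Phi$, replace $G$ by $\partial_t\Phi$. This changes $\log G$ by less than $\theta$ and makes $b$ vanish there.

For $x=(y_0,t_0)$, the sets

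$$D(x,\rho)=\{(y,t):|y-y_0|<\rho,\ |\Phi(y,t)-\Phi(x)|<\Lambda\rho\}$$

are the balls of a metric. Their measure for $\nu=\partial_t\Phi\,dy\,dt$ is $c\Lambda\rho^d$. Apply Lebesgue's differentiation theorem in the coordinates $(y,\Phi/\Lambda)$. For a.e. $x$ with $b(x)\ne0$, there is then a largest $\rho$ such that

$$\int_{D(x,\rho)}|b|=\lambda\,\nu(D(x,\rho)),$$

and for larger radii the left side is smaller than the right side.

Apply Vitali's lemma to the balls $D(x,8\rho)$. We obtain finitely many disjoint ones whose *cores* $D(x,\rho)$ together carry at least $\frac12 40^{-d}\|b\|_1$ of the integral of $|b|$. In each of them we work on

$$Q=\{|y-y_0|<4\rho\}\times\{t>0:|\Phi(y_0,t)-\Phi(x)|<4\Lambda\rho\},$$

which is contained in $D(x,8\rho)$ because $L\le\Lambda$.

Move $x$ to the origin, subtract $\Phi(x)$ from $\Phi$, and divide both lengths and $\Phi$ by $4\rho$. Now $Q=B\times I$, and the core lies in $\{|y|<\frac14,\ |\Phi(0,t)|<\Lambda/2\}$. If $b_0$ is the restriction of $b$ to the core, then

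$$\Sigma:=\|b_0\|_1=c\theta^{d+1},\qquad \int_Q|b|\le8^d\Sigma. \tag{5}$$

*Step 2: removal of $b_0$.* Divide $I$ into at most $2\theta^{-2}$ consecutive intervals $I_k=[t_k,t_{k+1}]$, on each of which $\Phi(0,\cdot)$ increases by an amount in $[1/\theta,2/\theta]$. By (b), $1\le|I_k|\le e^{3N}$.

Choose $\alpha_k\in[\theta^{d+3},\theta]$ with $|\log(\alpha_{k+1}/\alpha_k)|\le\theta$, as follows. We take $\alpha_k=\theta$ when $B\times I_k$ meets the core. We take $\alpha_k=\theta^{d+3}$ on the last interval, and also on the first unless $Q$ starts on $\partial\mathbb H$. This is possible because at least $\theta^{-2}/5$ intervals separate the core from each such end.

The function $f=\partial_t\Phi-b_0$ equals $G$ on the core and $\partial_t\Phi$ elsewhere, and $\int_{I_k}\partial_t\Phi\,dt\le3/\theta$ for $y\in B$. So Lemma 3.1 applies on $B\times I_k$ with amplitude $\alpha_k$. It gives a function $w_k$ and a map; these maps glue to a single map $S'$. On $\mathbb R^{d-1}\times I_k$ set

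$$P=A_{\alpha_k}\Phi-\int_{t_k}^tA_{\alpha_k}b_0(\cdot,\tau)\,d\tau+w_k.$$

Then $P=\Phi$ for $y\notin B$. By (3)–(5), $\operatorname{Lip}_yP\le\operatorname{Lip}_y\Phi+CN$. Moreover,

$$\partial_tP=(G+b-b_0)\circ S'+e_k,\qquad \|e_k\|_1\le\theta^{d+4}. \tag{6}$$

We next match the values at the junctions, in a way that causes only a *relative* error in $G$. Put

$$\delta=A_{\alpha_{k+1}}\Phi(\cdot,t_{k+1})-P(\cdot,t_{k+1}),\qquad \Delta=P(\cdot,t_{k+1})-P(\cdot,t_k),$$

with $\alpha_{k+1}=\alpha_k$ for the last interval. The function $\delta$ vanishes outside $B$, and $|\delta|+\operatorname{Lip}\delta\le C\theta L$ by (3)–(5). Comparison with the values on $\partial B$ shows that $\Delta\ge1/(2\theta)$ and $|P-P(\cdot,t_k)|\le3/\theta$ for $y\in B$. Define

$$\omega=1+\delta/\Delta,\qquad \Phi'=P(\cdot,t_k)+\omega\,\big(P-P(\cdot,t_k)\big),\qquad G'=\omega\,(G\circ S').$$

We have $|\omega-1|+\operatorname{Lip}\omega\le C\theta^2L$, and therefore $\operatorname{Lip}_y\Phi'\le\operatorname{Lip}_yP+1$. The functions $\Phi'$ agree at the junctions, and

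$$\partial_t\Phi'-G'=\omega\,\big((b-b_0)\circ S'+e_k\big).$$

At each end of $I$ we have $|\Phi'-\Phi|\le CL\theta^{d+3}$. This follows from (3), except at an end on $\partial\mathbb H$; there $\Phi$ is constant in $y$, so $\Phi'=\Phi$. Replace $\Phi'$ by $\Phi+\zeta(t)(\Phi'-\Phi)$, where $\zeta$ vanishes outside $I$ and rises linearly to $1$ in two thin end layers. The bound on $\operatorname{Lip}_y\Phi'$ is preserved. For sufficiently thin layers, $\partial_t\Phi'$ changes by at most $CL\theta^{d+3}$ in $L^1$.

Since $JS'=1+O(\theta^{1/2})$, the new defect $b'$ satisfies, by (5) and (6),

$$\int_Q|b'|\le(1+C\theta^{1/2})\Big(\int_Q|b|-\Sigma\Big)+C\theta^{d+2}+CL\theta^{d+3}\le\int_Q|b|-\frac\Sigma2 .$$

Do this in all selected cylinders, undo the scalings, and replace $S$ by $S\circ S'$. All conditions now hold, except possibly the bounds on $\partial_t\Phi'$.

*Step 3: restoration of the slopes.* Define

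$$\Phi''(y,t)=\sup_{\tau\ge0}\Big(\Phi'(y,t-\tau)+\frac{\beta\tau}2\Big),\qquad \Phi'''(y,t)=\inf_{\tau\ge0}\big(\Phi''(y,t-\tau)+2\tau\big).$$

Neither operation increases $\operatorname{Lip}_y$ or changes the function outside $\mathbb H$. On each vertical line, the first operation replaces $\Phi'$, on a family of bounded intervals, by an affine function with slope $\beta/2$ and the same endpoint values. On such an interval, since $G'\ge\beta/2$,

$$\int|\beta/2-G'|=\Big|\int(\partial_t\Phi'-G')\Big|\le\int|b'|.$$

So the defect does not increase in $L^1$. As $G'-\beta/2\ge\beta/4$, the modified set has measure at most $C|E|/\beta$. The same argument applies to the second operation, because $G'\le\frac32$. The function $\Phi'''$ satisfies (b), and the round is complete.

*Step 4: the size of $W$.* The cylinders of one round are centered in the previous set $W$, and their total measure is at most $C|E|/(\lambda\beta)$. Their radii satisfy $\lambda\Lambda\rho^d\le C|E|$, and their diameters are at most $C\Lambda\rho/\beta$.

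Step 2 changes $\Phi$ by at most $CL\rho$, while Step 3 does not increase $\|\Phi-t/\gamma\|_\infty$. Since $\beta\le1/\gamma\le1$, Step 3 acts only within distance $C\|\Phi'-t/\gamma\|_\infty/\beta$ of $\{\Phi'\ne t/\gamma\}$. Summing over the $m$ rounds, we find that $W$ satisfies the bounds in (iii).

*Step 5: conclusion.* After the last round let $\Xi(y,t)=(y,\gamma\Phi(y,t))$ and $\psi=\Xi\circ S^{-1}$. By (b), $\Xi$ is bi-Lipschitz and $[D\Xi]\le C\gamma L$. The derivatives of the factors of $S$ are block triangular, so $JS=1+O(m\theta^{1/2})$ and $|DS|+|(DS)^{-1}|\le N^C$. Since

$$J\psi\circ S=\gamma\,\partial_t\Phi/JS=\gamma(G+b)/JS,$$

we obtain (i). By (a), the inequality in (ii) holds outside $S(\{|b|>\beta N^{-2}\})$. This set has measure at most $2N^2e^{2N}(1-c)^m|E|\le e^{-N}|E|$. ∎

**Proposition 3.3.** *There is $\kappa=\kappa(d)$ with the following property. Let $N\ge\kappa$, $2\le K\le e^N$ and $1/K\le g\le K$, with $g=1$ outside $E\subset\Omega$. Suppose $\rho:=(KN)^\kappa|E|^{1/d}\le\frac1{10}$, and fix $a\in[\frac13,\frac23]$. Then there is $\psi\in\mathcal L$ such that:*

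*(i) $|\log(J\psi/g)|\le1/N$ outside a set of measure at most $e^{-N}$;*

*(ii) $|\{\psi\ne\mathrm{id}\}|\le\rho^d$ and $|\psi-\mathrm{id}|\le\rho$;*

*(iii) $J\psi\ge(\frac14\inf g)^{2^d}$ and $[D\psi]\le N^\kappa(\sup g)^{2^d}$ a.e.;*

*(iv) $[D\psi(x)]\le N^\kappa\sup g$ for a.e. $x$ with $|x_l-a|>\rho$ for all $l$.*

**Proof.** The hyperplanes $x_l=a$ cut $\Omega$ into $2^d$ boxes $R_i$, each containing one vertex. The orthant generated by $\Omega$ at that vertex is the region above a Lipschitz graph in the diagonal direction. It is therefore mapped onto $\mathbb H$ by a volume-preserving bi-Lipschitz map of $\mathbb R^d$, and Proposition 3.2 holds in it.

Let $g_i=g$ on $R_i$ and $g_i=1$ elsewhere. Successively, let $\psi_i$ be given by Proposition 3.2 in the $i$th orthant, with parameter $N^2$ and datum $g_i\circ(\psi_{i-1}\circ\dots\circ\psi_1)^{-1}$. Let $\psi$ be the composition of these maps.

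All partial compositions have Jacobians between $(4K)^{-2^d}$ and $(4K)^{2^d}$. An $L$-Lipschitz map, $L\ge1$, which is the identity outside a set of measure $v$ moves points by at most $CLv^{1/d}$. Hence, for $\kappa$ large, each $\psi_i$ moves points by at most $2^{-d-3}\rho$, and it acts only within distance $\rho/4$ of $R_i$. Thus $\psi_i\in\mathcal L$, and a point as in (iv) is affected by only one factor. The assertions follow from the chain rule. ∎

### 3.3. Densities close to one

**Lemma 3.4.** *For sufficiently small $\varepsilon$, let $|f|\le\varepsilon$ on $\Omega$ and put $\eta=\exp(-\varepsilon^{-1/5})$. There is $\psi\in\mathcal L$ with $|D\psi-I|\le\varepsilon^{1/2}$ such that $|J\psi-1-f|\le2|\int f|+\eta$ outside a set of measure at most $\eta$.*

**Proof.** Write $\det(I+A)=1+\operatorname{tr}A+P(A)$. Let $\widetilde P$ be the composition of $P$ with the projection onto $\{|A|\le\varepsilon^{3/4}\}$. Then $|\widetilde P|\le C\varepsilon^{3/2}$ and $\operatorname{Lip}\widetilde P\le C\varepsilon^{3/4}$. The contraction principle gives a mean-zero $u\in L^2$ and a constant $a$ with

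$$u=f-\widetilde P(\nabla\mathcal Bu)-a.$$

In particular $|u|\le C\varepsilon$. By Lemma 2.4 and the maximal inequality, the set $O=\Omega\cap\{M|\nabla\mathcal Bu|>\varepsilon^{3/4}\}$ has measure at most $C\exp(-c\varepsilon^{-1/4})$.

Let $w$ be the truncation of $\mathcal Bu$ at level $\varepsilon^{3/4}$, and $\psi=\mathrm{id}+w$. Outside $O$ we have $J\psi=1+f-a$. Since $\int J\psi=1$, it follows that $|a|\le2|\int f|+C|O|$. ∎

## 4. Main results on exponential models and Jacobians

### 4.1. Characterizations

For $q\in L^p$, let $M_pq(x)$ be the supremum of $(|Q|^{-1}\int_Qq^p)^{1/p}$ over the dyadic subcubes $Q$ of $\Omega$ containing $x$. This function is in weak $L^p$, hence in $L^s$ for all $s<p$.

**Theorem 4.1.** *Let $q\in\mathcal P$ satisfy $q\in L^p$ and $1/q\in L^r$, where $1<p<\infty$ and $0<r<\infty$. Put*

$$s_*=\frac{p(1+r)}{p+r}\in(1,p).$$

*There is a map $\varphi$ which is an $s$-deformation for every $1<s<s_*$ and satisfies*

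$$J\varphi=q,\qquad [D\varphi]\le X\,M_pq\quad\text{a.e., for some }X\in L^{\infty-}.$$

*In particular, $D\varphi$ and all its minors belong to $L^s$ for every $s<p$. If $s_*>d$, then $\varphi$ is a homeomorphism of $\overline\Omega$ fixing $\partial\Omega$.*

The proof occupies Sections 4.2 and 4.3. We first derive the characterization of the model.

**Theorem 4.2.** *Let $q\in\mathcal P$ and $d<s<\infty$. The following are equivalent:*

*(i) $q\in\mathcal E(1)$;*

*(ii) $L^{\exp}(q)=L^{\exp}(1)$;*

*(iii) $q$ is the Jacobian of a $(1+\varepsilon)$-deformation, for some $\varepsilon>0$;*

*(iv) $q\mu$ is carried to $\mu$ by a finite composition of homeomorphisms of $\overline\Omega$ which fix $\partial\Omega$ and belong to $W^{1,s}$ together with their inverses.*

**Proof.** Theorem 2.1 gives (i)⇔(ii) and, combined with Theorem 4.1, also (i)⇒(iii). If (iii) holds, then $q\in L^{1+\varepsilon}$, and Fatou's lemma gives

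$$\int q^{-\varepsilon}\le\liminf_k\int(J\varphi_k)^{-\varepsilon}=\liminf_k\int\big(J(\varphi_k^{-1})\big)^{1+\varepsilon}<\infty.$$

So (i) holds.

Assume (i), and let $q_t\propto q^t$, $-\varepsilon\le t\le1+\varepsilon$, be the exponential arc. Take $p=2s$ and an integer $m\ge p/\varepsilon$. Suppose that a composition $\varphi$ as in (iv) carries $q_{k/m}\mu$ to $\mu$, with $k<m$. It carries $q_{(k+1)/m}\mu$ to $h\mu$, where $h=(q_{(k+1)/m}/q_{k/m})\circ\varphi^{-1}$. The integrals $\int h^{\pm p}$ are constant multiples of $\int q^{(k\pm p)/m}$, so they are finite. Theorem 4.1 applies to $h$ with $s_*=(1+p)/2>s$, and provides the next factor. After $m$ steps we obtain (iv).

Finally, let $\psi$ be one of the factors in (iv). Since $s>d$, both $\psi$ and $\psi^{-1}$ preserve null sets and satisfy the change of variables formula. Hence $|J\psi|\in L^{s/d}$ and $\int|J\psi|^{1-s/d}=\int|J(\psi^{-1})|^{s/d}<\infty$, so $|J\psi|\in\mathcal E(1)$. Pull-back by $\psi$ sends open exponential arcs to open exponential arcs. By transitivity it preserves $\mathcal E(1)$, and (i) follows. ∎

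The next example shows that the exponent $p$ cannot be exceeded. Related obstructions appear in [11].

**Counterexample 4.3.** Let $s>p$, choose $1/s<a<1/p$, and put $q(x)=(1-a)x_1^{-a}$. This density is in $L^p$ and is bounded away from zero. Suppose that $\varphi\in\mathrm{id}+W_0^{1,s}$ carries $q\mu$ to $\mu$.

The slab $\{x_1<\delta\}$ has $q$-mass $\delta^{1-a}$. Hence $\varphi_1>\delta^{1-a}/2$ on a part of the slab with at least half of that mass, and this part has Lebesgue measure at least $2^{-1/(1-a)}\delta$. Since $\varphi_1=0$ on $\{x_1=0\}$, Poincaré's inequality yields

$$\int_\Omega|\partial_1\varphi_1|^s\ge\delta^{-s}\int_{\{x_1<\delta\}}|\varphi_1|^s\ge c_{a,s}\,\delta^{1-as}.$$

Letting $\delta\to0$ gives a contradiction.

**Remark 4.4.** We do not decide the endpoint $s=p$. When $s_*\le d$, we do not claim that the single map in Theorem 4.1 is continuous. Theorem 4.2(iv) always provides a bi-Hölder homeomorphism, but a composition of Sobolev maps need not be Sobolev.

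### 4.2. Expansion along the dyadic filtration

We first produce a map whose Jacobian is at least $q$, up to a factor in $L^{\infty-}$. In this subsection constants may depend on $p$.

**Lemma 4.5.** *Let $p>1$, let $j$ be a sufficiently large integer, and let $E\subset\Omega$ satisfy $|E|\le2^de^{-p(2j-1)}$. There is $\psi\in\mathcal L$ with*

$$[D\psi]\le e^{2j+C\sqrt j\log j},\qquad J\psi\ge e^{-C\sqrt j}\quad\text{a.e.},$$

*such that $J\psi\ge e^{2j-2}$ on $E$ outside a set of measure at most $e^{-j^4}$.*

**Proof.** Let $k=\lceil\sqrt j\,\rceil$, $K=e^{(2j-1)/k}$ and $N=j^5$. Apply Proposition 3.3 successively $k$ times, and compose the maps. At step $i$, use $a=\frac13+\frac i{3k}$, with $g=K$ on the current image of $E$ and $g=1$ elsewhere.

We check by induction that $\rho\le\rho_0:=e^{-(p-1)j/(2d)}$ at each step. As long as this holds, every point has moved by at most $k\rho_0$, which is much smaller than $1/k$. A trajectory therefore violates the condition in Proposition 3.3(iv) at most $d$ times, once for each coordinate. So each partial composition $\psi$ satisfies

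$$[D\psi]\le N^{\kappa k}K^{k+d2^d}\le e^{2j+C\sqrt j\log j}.$$

It maps $E$ to a set of measure at most $e^{-(p-1)j}$, which gives $\rho\le\rho_0$ at the next step.

All partial compositions have Jacobian at least $4^{-2^dk}$. The preimages of the exceptional sets thus have total measure at most $k4^{2^dk}e^{-N}\le e^{-j^4}$. On the rest of $E$, we have $J\psi\ge K^ke^{-k/N}\ge e^{2j-2}$. ∎

**Proposition 4.6.** *Let $q\in\mathcal P\cap L^p$, $p>1$. There are maps $\Psi_k\in\mathcal L$, a positive integer-valued function $n$ with $e^n\in L^{\infty-}$, and $X\in L^{\infty-}$, with the following properties a.e. For $k>n(x)$, the values $\Psi_k(x)$ and $D\Psi_k(x)$ do not depend on $k$; denote them by $\Psi(x)$ and $D\Psi(x)$. For all $k$,*

$$[D\Psi_k]\le XM_pq,\qquad J\Psi_k\ge1/X,\qquad J\Psi\ge q/X.$$

**Proof.** Fix a large $j_0$ with $\|q\|_p\le e^{j_0^2}$. Put $U_{j_0}=\Omega$ and $U_j=\{M_pq>e^{j^2}\}$ for $j>j_0$. The maximal dyadic cubes on which the average of $q^p$ exceeds $e^{pj^2}$ partition $U_j$; we call them the cubes of generation $j$. Generation $j_0$ consists of $\Omega$ alone.

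Let $n(x)$ be the last $j$ with $x\in U_j$. Since $|U_j|\le\|q\|_p^pe^{-pj^2}$ for $j>j_0$, every function of the form $\exp(o(n^2))$ belongs to $L^{\infty-}$. Moreover, $e^{n^2}\le e^{j_0^2}M_pq$ and $q\le e^{(n+1)^2}$ a.e.

On a cube $Q$ of generation $j-1$, the average of $q^p$ is at most $2^de^{p(j-1)^2}$. Hence $|U_j\cap Q|\le2^de^{-p(2j-1)}|Q|$. Apply Lemma 4.5, rescaled, to $U_j\cap Q$ in each such cube. The resulting maps are uniformly bi-Lipschitz and glue to a map $\psi_j\in\mathcal L$. Let $Z_j$ be the union of their exceptional sets, so that $|Z_j|\le e^{-j^4}$.

Put $\Psi_k=\psi_{j_0+1}\circ\dots\circ\psi_k$, an empty composition being the identity. The map $\psi_j$ preserves each cube of an earlier generation and is the identity outside $U_{j-1}$. Thus only the factors with $j\le n(x)+1$ act at $x$, and

$$[D\Psi_k]\le\exp(n^2+Cn^{3/2}\log n),\qquad J\Psi_k\ge\exp(-Cn^{3/2}).$$

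It remains to compare $J\Psi$ with $q$. For $j\le n(x)$, the point $x_j=\psi_{j+1}\circ\dots\circ\psi_{n(x)+1}(x)$ belongs to $U_j$. Let $i(x)$ be the last $j\le n(x)$ with $x_j\in Z_j$, or $j_0$ if there is none. Multiplying the Jacobians gives

$$q/J\Psi\le\exp(i^2+Cn^{3/2}).$$

For $x\notin U_{j^2}$, the point $x_j$ is the image of $x$ under $\psi_{j+1}\circ\dots\circ\psi_{j^2}$, whose Jacobian is at least $e^{-Cj^3}$. Hence, for $j>j_0$,

$$|\{i=j\}|\le|U_{j^2}|+e^{Cj^3-j^4}.$$

Therefore $e^{i^2}\in L^{\infty-}$, which completes the proof. ∎

### 4.3. Compression and passage to the limit

**Proposition 4.7.** *Let $h\in\mathcal P\cap L^{\infty-}$, with $1/h\in L^\varepsilon$ for some $0<\varepsilon\le1$. There are $\chi_j\in\mathcal L$ and $X\in L^{\infty-}$ such that, a.e., $D\chi_j$ converges, $J\chi_j\to h$, and*

$$[D\chi_j]\le X,\qquad J\chi_j\ge\min(1,h)/X\quad\text{for all }j.$$

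**Proof.** Put $N_j=j^{20}$ and $H=10\int(h^2+h^{-\varepsilon})$. In this proof $C,c$ may depend on $d,\varepsilon,H$, and the starting index $j_0$ is large in terms of these quantities.

*Step 1: a reduction.* Approximate the truncation of $h$ to $[1/R,R]$, for large $R$, by smooth positive densities $h_0$ equal to $1$ near $\partial\Omega$. The truncation lies between $1$ and $h$. By dominated convergence, we can therefore make $h/h_0$ arbitrarily close to $1$ in $h_0\mu$-measure while keeping

$$\int\big((h/h_0)^2+(h/h_0)^{-\varepsilon}\big)h_0\le H.$$

Moser's construction [15, 6] gives a smooth $\chi\in\mathcal L$ with $J\chi=h_0$. It suffices to treat $(h/h_0)\circ\chi^{-1}$ and then compose with $\chi$. We may thus assume

$$\int(h^2+h^{-\varepsilon})\le H,\qquad |\{|\log h|>3/N_{j_0}\}|\le e^{-j_0^3}.$$

*Step 2: the iteration.* Start from $\chi_{j_0}=\mathrm{id}$. Given $\chi_j$, set

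$$\ell_j=\log(h/J\chi_j),\qquad E_j^\pm=\{\pm\ell_j>3/N_j\},\qquad E_j=E_j^+\cup E_j^-.$$

Let $u_j$ be the truncation of $\ell_j$ to $[-j,j]$. Write $u_j=u^0+u^-+u^+$, the three terms being its restrictions to $\Omega\setminus E_j$, $E_j^-$ and $E_j^+$. We define

$$\chi_{j+1}=\psi^+\circ\psi^-\circ\psi^0\circ\chi_j.$$

Here $\psi^0$ is given by Lemma 3.4, with bound $4/N_j$, for $f=(e^{u^0}-1)\circ\chi_j^{-1}$. The maps $\psi^-$ and $\psi^+$ are given by Proposition 3.3 with $K=e^j$ and $N=N_{j+1}$. Their data are $e^{u^-}$ and $e^{u^+}$, each composed with the inverse of the map preceding it.

We show by induction that these maps exist, and that there are sets $Z_j$ with

$$|Z_j|\le e^{-j^3},\qquad |\ell_{j+1}-(\ell_j-u_j)|\le3/N_{j+1}\ \text{ off }Z_j,\qquad |\ell_{j+1}-\ell_j|\le Cj\ \text{ a.e.} \tag{7}$$

Put $Z_{j_0-1}=E_{j_0}$, and assume (7) at all stages before $j$. Let $i=i_j(x)$ be the last index smaller than $j$ with $x\in Z_i$, or $0$ if there is none. Set $Y_j=\exp(C_1(i_j+1)^2)$, with $C_1$ large. For every finite $s$, the norms $\|Y_j\|_s$ are bounded independently of $j$ and $j_0$.

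Immediately after stage $i$ we have $|\log J\chi_{i+1}(x)|\le C(i+1)^2$. At each later stage $l<j$, the logarithm of the Jacobian moves towards $\log h(x)$ by $l$, or reaches it, with errors whose sum is at most $1$. Once it has reached that value, $x$ stays outside the sets $E_l$. If $i_j(x)=0$, this is the case from the start. Consequently,

$$\min(1,h)/Y_j\le J\chi_j\le Y_j\max(1,h),\qquad E_j^\pm\subset\{\pm\log h+\log Y_j\ge j^2/3\}. \tag{8}$$

The inequalities of Markov and Hölder now give

$$|E_j|+\int_{E_j}(h+J\chi_j)\le Ce^{-cj^2}. \tag{9}$$

Since $\int f=-\int_{E_j}(h-J\chi_j)$, the map $\psi^0$ realizes its datum with logarithmic error at most $1/N_{j+1}$, outside a set of measure $e^{-cj^4}$. The data of $\psi^\pm$ differ from $1$ on sets of measure at most $e^{Cj-cj^2}$, so Proposition 3.3 applies. All intermediate Jacobians are at least $e^{-Cj^2}$. Hence the preimages of the three exceptional sets have a union $Z_j$ of measure at most $e^{-j^3}$. Together with Proposition 3.3(iii), this proves (7).

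*Step 3: the derivatives.* Let $A_j^\pm$ be the set of points whose trajectory is moved by $\psi^\pm$ at stage $j$. Proposition 3.3(ii) gives

$$|\chi_j(A_j^\pm)|\le e^{Cj}|\chi_j(E_j^\pm)|.$$

By (8), the functions $1/J\chi_j$ are bounded in $L^{\varepsilon/2}$. Hölder's inequality and (9) then yield $|A_j^-|\le Ce^{-cj^2}$. On the other hand, $|A_j^+|\le e^{Cj^2}|E_j^+|$. By (8) and $h\in L^{\infty-}$, this is $O(e^{-sj^2})$ for every $s$.

Outside $A_j^-\cup A_j^+$, we have $D\chi_{j+1}=(I+O(j^{-10}))D\chi_j$. The additional factor in $[D\chi_{j+1}]$ is at most $j^C$ on $A_j^-$, because $e^{u^-}\le1$, and at most $e^{Cj}$ on $A_j^+$.

Let $j_\pm(x)$ be the last index with $x\in A_j^\pm$, or $1$ if there is none. These indices are finite a.e., so $D\chi_j$ converges a.e. Moreover,

$$\sup_j[D\chi_j]\le C\exp\big(Cj_-\log j_-+Cj_+^2\big)\in L^{\infty-}.$$

The lower bound on $J\chi_j$ follows from (8), since $\sup_jY_j\in L^{\infty-}$. Finally, (9) and the Borel–Cantelli lemma give $J\chi_j\to h$ a.e. ∎

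**Proof of Theorem 4.1.** The letter $X$ denotes functions in $L^{\infty-}$, which may change from line to line. Take $\Psi_k$, $\Psi$ and $n$ from Proposition 4.6. We have $\Psi=\Psi_k$ on $\{n<k\}$, and $|\Psi_k(\{n\ge k\})|\to0$ by dominated convergence. Thus $\Psi$ is a bijection up to null sets and satisfies the change of variables formula.

The density $h=(q/J\Psi)\circ\Psi^{-1}$ satisfies

$$\int h^s=\int(q/J\Psi)^sJ\Psi<\infty\quad(1\le s<\infty),\qquad \int h^{-\varepsilon}=\int q^{-\varepsilon}(J\Psi)^{1+\varepsilon}<\infty$$

for small $\varepsilon>0$. Let $\chi_k$ be given by Proposition 4.7. Choose $n_k\ge k$ with $[D\chi_k]\le e^{n_k}$ and $J\chi_k\ge e^{-n_k}$, and put $\varphi_k=\chi_k\circ\Psi_{n_k}$.

Composition with $\Psi$ preserves $L^{\infty-}$, since $1/J\Psi\in L^{\infty-}$. Use Proposition 4.7 on $\{n<n_k\}$, and the choice of $n_k$ on the complement. With a single $X$ for all $k$, we obtain

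$$[D\varphi_k]\le XM_pq,\qquad J\varphi_k\ge\min(1,q)/X.$$

Furthermore, $D\varphi_k$ converges a.e. and $J\varphi_k\to(h\circ\Psi)J\Psi=q$. By dominated convergence and Poincaré's inequality, $\varphi_k$ converges to a map $\varphi$ in $W^{1,s}$, with all minors converging in $L^s$, for every $s<p$. This map satisfies the stated equation and bound.

For the inverses,

$$\int[D(\varphi_k^{-1})]^s=\int[D\varphi_k]^s(J\varphi_k)^{1-s}\le\int X\,(M_pq)^s\min(1,q)^{1-s}. \tag{10}$$

The right side is finite when $s/p+(s-1)/r<1$, that is, when $s<s_*$. Along a subsequence, $\varphi_k^{-1}$ therefore converges a.e. to a map $\xi$. Identity (2) holds, and since $q>0$ it gives $\xi\circ\varphi=\mathrm{id}$ a.e.

The law of $(y,D(\varphi_k^{-1})(y))$ under $\mu$ is the law of $(\varphi_k,(D\varphi_k)^{-1})$ under $(J\varphi_k)\mu$. Hence it converges to the law of $(y,(D\varphi)^{-1}(\xi(y)))$ under $\mu$. The limit is carried by a graph over $y$, so $D(\varphi_k^{-1})$ converges in measure. By (10), all its minors converge in $L^s$ for every $s<s_*$. Thus $\varphi$ is an $s$-deformation.

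If $s_*>d$, Morrey's inequality makes both sequences converge uniformly on $\overline\Omega$, and $\varphi$ is a homeomorphism. ∎

## Appendix

**Proof of Lemma 3.1.** Let $R=\theta^{-d-7}$, and let $I'$ be $I$ with two end intervals of length $1/R$ removed. The set $\{y\in B:|Y(y)|>R\}$ has measure at most $C/R$. So the part of $f$ outside $\{|Y|\le R\}\times I'$ has integral at most $C\theta^{d+5}$. Its contribution to the final error is of the same order, and we discard it.

Set $\tilde f(v,t)=f(Y^{-1}v,t)$. Then $\|\tilde f\|_1+\|\tilde f\|_2^2\le R^C$.

*The random path.* Let $\varepsilon=\theta^{C_0}$, with $C_0=C_0(d)$ large, and let $\tau=\alpha\varepsilon$. Put $\eta(t)=\cos(\pi t/2)1_{[-1,1]}(t)$. With independent standard Gaussian vectors $\Gamma_k$, define

$$z(t)=\alpha\sum_k\Gamma_k\,\eta(t/\tau-k),\qquad t\in I',$$

and interpolate linearly to zero on the two end intervals. At most $e^{4N}$ vectors occur. With probability at least $3/4$ they all have norm at most $C\sqrt N$, and then $z$ satisfies the required bounds.

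For $t\in I'$, the vector $z(t)$ has the law of $\alpha\Gamma$. The correlation $\varrho$ between corresponding coordinates of $z(t)$ and $z(t')$ is nonnegative. It vanishes for $|t-t'|\ge2\tau$, and otherwise is at most $\cos(\pi|t-t'|/4\tau)$. The covariance of $e^{i\xi\cdot z(t)}$ and $e^{i\xi\cdot z(t')}$ equals

$$C_\xi(t,t')=e^{-\alpha^2|\xi|^2(1-\varrho)}-e^{-\alpha^2|\xi|^2}\ge0.$$

Consequently,

$$\sup_t\int_{I'}C_\xi(t,t')\,dt'\le C\min\Big(\tau,\frac{\tau}{\alpha|\xi|}\Big)\le\frac{C\varepsilon}{1+|\xi|}. \tag{11}$$

On $\mathbb R^{d-1}\times I'$ let

$$F(v,t)=\tilde f(v+z(t),t)-\mathbb E\tilde f(v+\alpha\Gamma,t),$$

so that $F(Y(y),t)=(f\circ S-A_\alpha f)(y,t)$. A hat will denote the Fourier transform in $v$. If $P$ averages over a partition of $I'$ into intervals of length $\ell$, then (11) and Schur's test give

$$\mathbb E\|P\widehat F(\xi,\cdot)\|_2^2\le\frac{C\varepsilon}{\ell(1+|\xi|)}\,\|\widehat{\tilde f}(\xi,\cdot)\|_2^2. \tag{12}$$

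*Decomposition by aspect ratio.* Let $\sigma_j=2^j\varepsilon$ for $0\le j\le j_1$, where $j_1\le CN$ is the first index with $\sigma_{j_1}\ge|I'|$. Let $\ell_j(\xi)$ be the largest number $2^{-k}|I'|$, $k\ge0$, not exceeding $\sigma_j/(1+|\xi|)$. Let $P_j$ act at frequency $\xi$ by averaging over the dyadic partition of $I'$ with that length. Then

$$F=\sum_{j=0}^{j_1}F_j+P_{j_1}F,\qquad F_0=(1-P_0)F,\qquad F_j=(P_{j-1}-P_j)F.$$

At a frequency where $P_{j-1}\ne P_j$, we have $\ell_{j-1}(1+|\xi|)\ge\sigma_j/4$. Also $\ell_{j_1}(1+|\xi|)\ge|I'|/2$. Use (12) for these terms, and $\|F_0\|_2\le2\|\tilde f\|_2$ for the first one. By Markov's inequality, with probability at least $3/4$,

$$\sum_j\sigma_j\|F_j\|_2^2+|I'|\,\|P_{j_1}F\|_2^2\le NR^C\varepsilon. \tag{13}$$

Fix a realization for which (13) and the bounds on $z$ both hold.

At frequency $\xi$, the function $F_j$ has mean zero on each interval of the partition of length $\ell_j(\xi)$. Its primitive $\phi_j$ in $t$ therefore vanishes at both ends of $I'$, and Poincaré's inequality gives

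$$\|\phi_j\|_2+\|\nabla_v\phi_j\|_2\le C\sigma_j\|F_j\|_2.$$

Take a $1$-Lipschitz cutoff $0\le\zeta(v)\le1$, equal to $1$ for $|v|\le2R$ and to $0$ for $|v|\ge3R$. The function $w_j(y,t)=(\zeta\phi_j)(Y(y),t)$ belongs to $W_0^{1,2}(B\times I')$, and

$$\|\nabla_yw_j\|_2^2+\sigma_j^2\|\partial_tw_j\|_2^2\le R^C\sigma_j^2\|F_j\|_2^2.$$

*Truncation.* Apply Lemma 2.3 at level $1$ in the variables $(y,t/\sigma_j)$. We obtain Lipschitz functions $\tilde w_j$, vanishing outside $B\times I'$, with

$$\operatorname{Lip}_y\tilde w_j\le C,\qquad \|\partial_t(w_j-\tilde w_j)\|_1\le R^C\sigma_j\|F_j\|_2^2.$$

Put $w=\sum_j\tilde w_j$, so that $\operatorname{Lip}_yw\le CN$.

Three errors remain. By (13), the truncations contribute at most $NR^C\varepsilon$. Since $\det DY\ge1$, the term $\zeta P_{j_1}F$ contributes at most $C|I'|^{1/2}\|P_{j_1}F\|_2\le(NR^C\varepsilon)^{1/2}$. Since $|z|\le1$, the term $(1-\zeta)F$ contributes at most $\|\tilde f\|_1\,\mathbb P(|\Gamma|>R)$. For $C_0$ large, these errors and the part of $f$ discarded at the start add up to less than $\theta^{d+4}$. ∎
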